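# Worst-case quality of approximate decision diagrams and worst-case size of exact ones

Claude

*Autonomous unpublished manuscript*

**Abstract** Decision diagrams of limited width are used to approximate the feasible set of a discrete problem from inside and from outside. Suppose a problem with $n$ binary variables has an exact diagram of width $W\ge4$, and only width $w$ is allowed, where $2\le w<W$. We show that, in the worst case, the best restricted diagram retains a fraction $2^{-E}$ of the feasible solutions, where
$$E=\frac{n\log W}{\log W+\log w}+O\!\left(\frac{n\log\log W}{\log (W/w)}+\log W\right).$$
The same formula holds for the fraction of infeasible solutions that a relaxed diagram can exclude. The approximation may use any variable ordering. This determines $E$ asymptotically when $n/\log W\to\infty$ and $W/w$ outgrows every power of $\log W$. For all large $n$ outside a distance $O(\log^2 n)$ of the powers of two, we also prove that some problem has a reduced exact diagram with the largest possible number of nodes on every layer under every ordering. For these $n$, this answers a question of Bergman and Cire.

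**Keywords** Decision diagrams · Discrete optimization · Variable ordering · Random graphs

## 1 Introduction

A *binary decision diagram* (BDD) stores the solutions of a discrete problem as the paths of a layered graph. Such diagrams now support bounding, propagation and search in many areas of optimization, as surveyed in [3]. Exact diagrams are often too large, so solvers limit the number of nodes per layer, called the *width*. A *restricted* BDD meets the limit by omitting feasible solutions, and a *relaxed* BDD by admitting infeasible ones.

Bergman and Cire [2] studied both exact and approximate diagrams for arbitrary binary problems. They bounded the width of a reduced BDD by $(2+o(1))2^n/n$, and asked whether their widest diagrams can be made smaller by reordering the variables. They also proved that a problem of exact width $W$ has a restricted BDD of width $w$ retaining a fraction of about $(w/W)^n$ of its solutions, with a corresponding result for relaxed BDDs. We know of no later improvement of these guarantees for general problems. Other work on approximation concerns particular families, such as knapsack sets [5] or the inner product and storage access functions [11].

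This paper makes three contributions. First, we settle the reordering question for almost all $n$: there are problems for which no ordering saves a single node over the general upper bound (Theorem 1). Second, we prove that width $w$ suffices to retain a fraction $(3W)^{-\lceil n/\log(wW)\rceil}$ of the solutions, with a similar bound for relaxations (Theorems 3 and 4). For $w\le W/2$ and large $n$, the earlier bound certifies at most $W\log W$ solutions. Ours certifies, for example, $2^{(1/3-o(1))n}$ solutions when half of all points are feasible, $w=\sqrt W\to\infty$ and $n/\log W\to\infty$.

The third contribution, which takes most of the work, is that the new exponent is asymptotically optimal when $n/\log W$ and $\log(W/w)/\log\log W$ tend to infinity (Theorem 5 and Corollary 1). This limit applies to every compilation method and every ordering. The hard problems are obtained by the probabilistic method.

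Section 2 fixes notation, and Section 3 treats exact BDDs. Section 4 proves a bound on paths in random layered graphs. Section 5 gives the results on approximate BDDs, and Section 6 concludes.

## 2 Fundamentals of decision diagrams

Logarithms are to base 2, $\mathbb B=\{0,1\}$, and the constants in $O(\cdot)$ are absolute. A *constraint satisfaction problem* (CSP) $\mathcal P$ on $n$ binary variables matters here only through its feasible set $\mathrm{Sol}(\mathcal P)\subseteq\mathbb B^n$. We assume this set is neither empty nor all of $\mathbb B^n$.

### 2.1 Decision diagrams

A BDD $B$ consists of an ordering of the variables and a directed graph with layers $0,\dots,n$. Layer $0$ contains only the root $\mathbf r$, and layer $n$ only the terminal $\mathbf t$. Each arc joins consecutive layers and has a *domain* in $\mathbb B$. Every node lies on an $\mathbf r$–$\mathbf t$ path and has at most one outgoing arc of each domain. An arc entering layer $i$ assigns its domain to the $i$th variable of the ordering. The set of assignments given by $\mathbf r$–$\mathbf t$ paths is $\mathrm{Sol}(B)$.

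The *width* of $B$ is the size of its largest layer. The diagram is *reduced* if distinct nodes of a layer have distinct sets of completions.

### 2.2 Exact and approximate BDDs

A BDD is *exact*, *restricted* or *relaxed* for $\mathcal P$ if $\mathrm{Sol}(B)$ equals, is contained in, or contains $\mathrm{Sol}(\mathcal P)$, respectively. A linear objective can be written on the arcs of any BDD, so we omit objectives.

We use one result from [2, Theorem 2]: if $B$ has width $w$ and $\mathrm{Sol}(B)\ne\mathbb B^n$, then the complement of $\mathrm{Sol}(B)$ has a BDD of width at most $w+1$.

## 3 Size of exact BDDs

An *$r$-face* of $\mathbb B^n$ is obtained by fixing all variables outside a set of $r$ variables, called its *direction*. Faces with the same direction are *parallel*. The *pattern* of a face is the indicator of $\mathrm{Sol}(\mathcal P)$ on that face, viewed as a function of the $r$ free variables.

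### 3.1 Upper bounds

The nodes on layer $n-r$ of a reduced exact BDD correspond to the distinct nonzero patterns of the faces whose direction is the last $r$ variables. This layer therefore has at most
$$\nu_r=\min\{2^{n-r},\,2^{2^r}-1\}$$
nodes. For a single fixed ordering, these bounds are classical and are attained [4]. The same count underlies the width bound $2^{\kappa(n)}$ of [2, Theorem 1], where $\kappa(n)2^{\kappa(n)}=2^{n+1}$.

### 3.2 Lower bounds for all orderings

The closest results for optimal orderings are due to Wegener [13] and to Gröpl, Prömel and Srivastav [6]. They show that a random function has $1-o(1)$ times the worst-case size, provided $n$ stays away from the numbers $2^k+k$. The next theorem attains the worst case exactly. A uniformly random function almost surely fails part (b), because some of its parallel $k$-faces have equal patterns.

**Theorem 1** *Let $k$ be sufficiently large and $2^{k-1}+k\le n\le 2^k-k^2$.*

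*(a) No reduced BDD on $n$ variables has width above $2^{n-k}$, and some CSP has a reduced exact BDD of width $2^{n-k}$ under every ordering.*

*(b) If also $n\ge 2^{k-1}+3k^2$, the CSP can be chosen so that layer $n-r$ has exactly $\nu_r$ nodes, for every $r$ and every ordering.*

We use the following form of the Lovász local lemma [1]. Consider finitely many events determined by independent variables. Suppose that, for each event, the events sharing a variable with it (itself included) have total probability at most $1/4$. Then with positive probability none of the events occurs.

*Proof* The upper bound in (a) holds because $\nu_r\le2^{n-k}$ for $r\ge k$, while $\nu_r<2^{2^{k-1}}\le 2^{n-k}$ for $r<k$.

For (b), we first *plant* patterns. For each direction of size $k-1$ and each of the $2^{2^{k-1}}$ patterns, choose one face with that direction and give it that pattern. The number of planted points is at most
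$$\binom n{k-1}2^{2^{k-1}}2^{k-1}\le\Pi:=2^{2^{k-1}+k^2}.$$
The faces can be chosen greedily at pairwise Hamming distance greater than $k$. Indeed, at most $\Pi n^k\le 2^{2^{k-1}+2k^2}$ points are within distance $k$ of earlier choices, and each direction has $2^{n-k+1}$ disjoint faces. For (a), plant nothing.

Make each remaining point feasible independently with probability $1/2$. The bad events are that a given $k$-face has the zero pattern, and that two given distinct parallel $k$-faces $Q,Q'$ have equal patterns.

A $k$-face meets at most one planted face, so its planted points, if any, form a proper subface. Its pattern is thus zero with probability at most $2^{-2^{k-1}}$. For a pair $Q,Q'$, identify both faces with $\mathbb B^k$. There are three cases.

- One of them has no planted point. The patterns then agree with probability $2^{-2^k}$.
- Their planted points occupy the same $(k-1)$-face of $\mathbb B^k$. They then contain distinct parallel planted faces, so their patterns differ.
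- Otherwise at most $2^{k-2}$ positions are planted in both. The patterns agree with probability at most $2^{-3\cdot2^{k-2}}$. Given $Q$, at most $\Pi$ faces $Q'$ fall in this case.

Since $\binom nk\le2^{k^2}/k!$, the bad events involving a given point have total probability at most
$$\binom nk\left(2^{n-k-2^k}+\Pi\,2^{-3\cdot2^{k-2}}+2^{-2^{k-1}}\right)\le\frac{2^{-k}}{k!}+2^{2k^2+1-2^{k-2}}.$$
Each event involves at most $2^{k+1}$ points, so the local lemma applies for large $k$. Fix an outcome with no bad event.

For $r\ge k$, two distinct parallel $r$-faces contain distinct parallel $k$-faces in corresponding positions. Their patterns are therefore distinct and nonzero, and layer $n-r$ has $2^{n-r}$ nodes under every ordering. This proves (a). In (b), for $r<k$, every pattern occurs in every direction inside a planted face. Layer $n-r$ then has $2^{2^r}-1$ nodes. In both cases the upper bound $\nu_r$ is reached. □

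## 4 Size of path families in permutation networks

This section builds the graph underlying the hard problems of Section 5. A *permutation network of order $m$* has layers $0,\dots,L$, where $L=m^2$, with $M=2^m$ nodes on each. Between consecutive layers, the arcs of domain $0$ form a perfect matching, and so do those of domain $1$. One node of layer $0$ is the *start*. A binary word of length at most $L$ determines a path from the start.

**Theorem 2** *Let $m$ be sufficiently large and let $h$ be an integer with $1\le h\le m-30\log m$. There is a permutation network of order $m$ with the following property. If $Y$ is a nonempty set of paths from the start, all of length $N\le L$, which together visit at most $2^h$ nodes, then*
$$\log|Y|\le\frac{h}{m+h}\,N+O\!\left(\frac{N\log m}{m-h}+m\right).$$

For small subgraphs of nearly Ramanujan graphs, spectral methods bound the growth rate of non-backtracking walks by about the square root of the unrestricted rate [7, 8]. The analogous coefficient here would be $1/2$, and we need the smaller $h/(m+h)$. Informally, the paths can branch for $h$ steps, must wait about $m-h$ steps before merging, and need $h$ further steps to merge.

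The proof uses three lemmas. Put
$$g=m-h,\qquad \delta=\frac{16}{g-1},\qquad \ell=g-\lceil2\log m\rceil,\qquad s=6\log m.$$
For a node set $U$, let $\mathrm{cl}(U)\supseteq U$ consist of the nodes on directed paths of length at most $\ell$ with both ends in $U$.

**Lemma 1** *There is a permutation network of order $m$ in which every set $U$ of at most $2^h$ nodes (a) spans at most $(1+\delta)|U|$ arcs, and (b) satisfies $|\mathrm{cl}(U)|\le4m^2|U|$.*

*Proof* Choose all matchings independently and uniformly. We show that each property fails with probability $o(1)$ as $m\to\infty$. Write $u=|U|$.

(a) If the property fails, it fails for a set $U$ that is connected when directions are ignored. This set spans a tree and at least $j=\lfloor\delta u\rfloor+2$ further arcs.

A node has at most four incident arcs, distinguished by direction and domain. Describe the tree by its first node and, in breadth-first order, the subset of these four arcs leading to the children of each node. Describe $j$ further arcs as a subset of the at most $2u$ arcs leaving tree nodes. There are at most $(L+1)M\,64^u$ descriptions.

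Fix a description and reveal the tree arcs. Discard the description unless it gives a tree on $u$ nodes and $j$ other arcs. Now reveal those arcs one at a time. Each head is uniform among at least $M-2u\ge M/2$ nodes, so it lies in $U$ with conditional probability at most $2u/M\le2^{1-g}$. As $j-1\ge(1+\delta u)/2$, the failure probability is at most
$$\sum_{u\ge1}(L+1)\,2u\,64^u\,2^{(1-g)(1+\delta u)/2}=2(L+1)2^{(1-g)/2}\sum_{u\ge1}u4^{-u}=o(1).$$

(b) Fix $U$ and let $r=3mu\le M/2$. A path of length at most $\ell$ from $U$ is specified by a node of $U$ and a word. List these at most $u2^{\ell+1}$ pairs in an order independent of the network.

Scan the list, selecting a pair if its path ends in $U$ and visits a node outside $U$ and all previously selected paths. Each selection adds at most $\ell$ nodes. Thus, if $|\mathrm{cl}(U)|>4m^2u\ge u+\ell r$, at least $r$ pairs are selected.

Fix a candidate set for the first $r$ selected pairs, and reveal their paths in order. Consider one of them, and let $U'$ consist of $U$ and the nodes of the earlier paths. To be selected, the path must step from a node outside $U'$ to a node in $U'$. The arc used in such a step has not been revealed before. Since $U'$ has at most $u+r$ nodes per layer, the conditional probability is at most
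$$\ell\,\frac{u+r}{M-r}\le\frac{4\ell r}{M}.$$
Hence $U$ violates (b) with probability at most
$$\binom{u2^{\ell+1}}{r}\left(\frac{4\ell r}{M}\right)^r\le\left(\frac{8e\ell u2^\ell}{M}\right)^r\le\left(\frac{8e}{m}\right)^r\le2^{-3mu}.$$
There are at most $2^{2mu}$ sets of size $u$, and $\sum_{u\ge1}2^{-mu}=o(1)$. □

Fix a network as in Lemma 1.

**Lemma 2** *Give nonnegative weights to the arcs spanned by a set of at most $2^h$ nodes. One can assign some of these arcs to one of their endpoints, called the owner, so that each node owns at most one arc and the unowned arcs carry at most a fraction $\delta$ of the weight.*

*Proof* The arc sets that can be assigned to distinct endpoints are the independent sets of a transversal matroid [12]. By Lemma 1(a), any $j$ of the arcs have at least $j/(1+\delta)\ge(1-\delta)j$ endpoints. The deficiency form of Hall's theorem then shows that any $j$ arcs have rank at least $(1-\delta)j$.

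Select an independent set greedily in order of decreasing weight. For every $\theta\ge0$, it contains a basis of the arcs of weight above $\theta$, so it omits at most a fraction $\delta$ of them. Integrating over $\theta$ gives the claim. □

The last lemma limits how much a sequence can rise if its slopes are bounded and its peaks are broad. Note that $\ell':=\ell-4s-1$ is nonnegative.

**Lemma 3** *Let $A>0$ and let $y_0,\dots,y_N\in[0,A]$ satisfy*

*(i) $|y_j-y_i|\le j-i+s$ for all $i\le j$;*

*(ii) $y_j\le\max\{y_i,y_k\}+s$ whenever $i<j<k$ and $k-i\le\ell$.*

*Then, for any indices $i_1<j_1\le i_2<j_2\le\dots\le i_J<j_J$,*
$$\sum_{r=1}^J(y_{j_r}-y_{i_r})\le\frac{A}{2A+\ell'}\,N+2A+sJ.$$

*Proof* Call $u_r=y_{j_r}-y_{i_r}$ a *rise* and $d_r=y_{j_r}-y_{i_{r+1}}$ a *drop*. Repeatedly delete an interval $[i_r,j_r]$ with rise at most $s$, or merge two consecutive intervals separated by a drop of at most $s$. Each operation removes one interval and lowers the sum of rises by at most $s$. At a cost of $sJ$, we may thus assume that $K\ge1$ intervals remain and that all rises and drops exceed $s$. (If none remains, we are done.)

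Fix $r<K$. Let $i$ be the last index before $j_r$, and $k$ the first index after $j_r$, at which the sequence is below $y_{j_r}-s$. Then $i\ge i_r$ and $k\le i_{r+1}$. Condition (ii) gives $k-i\ge\ell+1$. Condition (i) gives
$$(i+1)-i_r\ge u_r-2s,\qquad i_{r+1}-(k-1)\ge d_r-2s.$$
Adding the three inequalities yields $i_{r+1}-i_r\ge u_r+d_r+\ell'$.

Let $S=\sum_{r<K}u_r$. Then $K-1\ge S/A$, and $\sum_{r<K}d_r=S-(y_{i_K}-y_{i_1})\ge S-A$. Summing over $r<K$ gives $N\ge2S-A+\ell'S/A$. Hence $S\le AN/(2A+\ell')+A/2$. The last rise is at most $A$. □

*Proof of Theorem 2* Let $H$ be the subgraph induced by the nodes that $Y$ visits. We may enlarge $Y$ to all paths of $H$ from the start to layer $N$. Let $f(v)$ count the paths of $H$ from the start to $v$, and let $c(v)$ count those from $v$ to layer $N$.

Choose a uniform path in $Y$, with nodes $v_0,\dots,v_N$ and arcs $e_1,\dots,e_N$. It visits a node $v$, or uses an arc $e=(v,v')$, with respective probabilities
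$$\mu(v)=\frac{f(v)c(v)}{|Y|},\qquad\phi(e)=\frac{f(v)c(v')}{|Y|}.$$
Define $y_t=-\log\mu(v_t)$ and the nonnegative quantities
$$\Delta_t^+=\log\frac{c(v_{t-1})}{c(v_t)}=\log\frac{\mu(v_{t-1})}{\phi(e_t)},\qquad\Delta_t^-=\log\frac{f(v_t)}{f(v_{t-1})}=\log\frac{\mu(v_t)}{\phi(e_t)}.$$
On every path,
$$y_t-y_{t-1}=\Delta_t^+-\Delta_t^-,\qquad\sum_{t=1}^N\Delta_t^+=\log|Y|.\tag{1}$$
We bound the last sum on one path, chosen with the help of three claims.

**Claim 1** *With probability $1-o(1)$, both $\sum_{i<t\le j}\Delta_t^+$ and $\sum_{i<t\le j}\Delta_t^-$ are at most $j-i+s$ for all $i<j$.*

Given $v_i$, there are at most $2^{j-i}$ possible subpaths to layer $j$. The one taken has conditional probability $c(v_j)/c(v_i)$, whose negative logarithm is the first sum. That sum therefore exceeds $j-i+s$ with probability at most $2^{-s}=m^{-6}$. In-degrees are also at most two, so conditioning on $v_j$ gives the same bound for the second sum. There are $O(m^4)$ pairs $i,j$.

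**Claim 2** *With probability at least $15/16-o(1)$, all $y_t$ lie in $[0,h+4]$ and condition (ii) of Lemma 3 holds.*

Since $H$ has at most $2^h$ nodes, the path visits a node with $\mu<2^{-h-4}$ with probability at most $1/16$.

For each integer $0\le z\le h+4$, let $U_z$ be the set of nodes of $H$ with $\mu\ge2^{-z}$. The values of $\mu$ sum to $1$ on each layer, so $|U_z|\le(N+1)2^z$. By Lemma 1(b), the path visits a node of $\mathrm{cl}(U_z)$ with $\mu<2^{1-z-s}$ with probability at most $8m^2(N+1)2^{-s}$. The sum over $z$ is $O(1/m)$.

Suppose none of these events occurs. Given $i<j<k$ with $k-i\le\ell$, put $z=\lceil\max\{y_i,y_k\}\rceil$. Then $v_j\in\mathrm{cl}(U_z)$, so $y_j\le z+s-1\le\max\{y_i,y_k\}+s$. This proves the claim.

Next apply Lemma 2 to $H$ with the weights $\phi$, whose total is $N$. Let $Z$ be the number of unowned arcs on the path, and put
$$\rho=\sum_{e_t\text{ owned by its tail}}\Delta_t^+\;+\sum_{e_t\text{ owned by its head}}\Delta_t^-.$$

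**Claim 3** *With probability at least $3/4$, we have $Z+1\le8(\delta N+1)$ and $\rho\le16(\delta N+1)$.*

Lemma 2 gives $\mathbb E Z\le\delta N$. An arc $e$ with owner $v$ contributes to $\mathbb E\rho$ the amount
$$\phi(e)\log\frac{\mu(v)}{\phi(e)}\le2\big(\mu(v)-\phi(e)\big).$$
Here $\mu(v)-\phi(e)$ is the probability that the path visits $v$ without using $e$. Exactly $N-Z$ of the $N+1$ nodes of the path own an arc of the path. Hence $\mathbb E\rho\le2\,\mathbb E(Z+1)$, and Markov's inequality proves the claim.

For large $m$, some path satisfies the conclusions of all three claims. On that path, consider the maximal runs $e_{i+1},\dots,e_j$ of arcs owned by their heads. The arc after a run cannot be owned by its tail, because that node already owns $e_j$. Each run thus ends the path or is followed by an unowned arc, so there are at most $Z+1$ runs.

Claim 1 gives $\Delta_t^+\le s+1$ for every $t$. Splitting the sum in (1) according to ownership, we obtain
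$$\log|Y|\le\rho+(s+1)Z+\sum_{\text{runs}}(y_j-y_i).$$
By (1) and Claims 1 and 2, Lemma 3 applies with $A=h+4$. Together with Claim 3, it gives
$$\log|Y|\le\frac{h+4}{2h+8+\ell'}\,N+O\big(m+s(\delta N+1)\big).$$
The denominator is $m+h-O(\log m)$, and $s\delta=O(\log m/(m-h))$. The theorem follows. □

## 5 Quality of approximate BDDs

As in [2], the quality of a restricted BDD and of a relaxed BDD are, respectively,
$$q^{\rm res}(B)=\frac{|\mathrm{Sol}(B)|}{|\mathrm{Sol}(\mathcal P)|},\qquad q^{\rm rel}(B)=\frac{|\mathrm{Sol}(\mathcal P)|}{|\mathrm{Sol}(B)|}.$$
For a relaxed BDD, let $\eta(B)$ be the fraction of infeasible points that it excludes. With $\alpha=|\mathrm{Sol}(\mathcal P)|/2^n$,
$$q^{\rm rel}(B)=\frac{\alpha}{1-(1-\alpha)\eta(B)},$$
so maximizing $q^{\rm rel}$ is the same as maximizing $\eta$.

For exact width $W$ and allowed width $w$, the guarantee of [2, Theorem 5] is
$$q^{\rm res}\ge\prod_{j=w}^{W-1}\left(\frac j{j+1}\right)^{k_{j+1}},\qquad k_j=n-\log j-\log\log j.\tag{2}$$
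If $w\le W/2$ and $k_W\ge0$, the product is at most $2^{-k_W}=2^{-n}W\log W$. Theorem 6 of [2] bounds $\eta$ by a product of the same form.

### 5.1 Guarantees on the solution ratio

**Restricted BDDs** The bound (2) pays for the width limit on nearly every layer. Algorithm 1 pays only once every $\lceil\log(wW)\rceil$ layers, by routing all retained paths through a single node. Here $c(u,v)$ is the number of $u$–$v$ paths in the exact BDD.

**Algorithm 1** Restriction of an exact BDD of width at most $W$ to width $w$

1. Set $\lambda\leftarrow\lceil\log(wW)\rceil$ and $u\leftarrow\mathbf r$. Let $B'$ be empty.
2. If $u$ is on layer $i$, choose $v$ on layer $\min\{i+\lambda,n\}$ maximizing $\min\{c(u,v),w\}\cdot c(v,\mathbf t)$.
3. Add any $\min\{c(u,v),w\}$ distinct $u$–$v$ paths to $B'$, and set $u\leftarrow v$.
4. If $u\ne\mathbf t$, go to step 2. Otherwise return $B'$.

**Theorem 3** *Given an exact BDD of width at most $W$ and an integer $1\le w<W$, Algorithm 1 returns a restricted BDD $B'$ of width at most $w$ with*
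$$q^{\rm res}(B')\ge(3W)^{-\lceil n/\log(wW)\rceil}.$$
*It runs in time polynomial in $n$ and $W$.*

*Proof* Between consecutive chosen nodes, $B'$ is a union of at most $w$ paths, so its width is at most $w$. The counts and the paths can be found by dynamic programming.

Let $z$ be the maximum in step 2. Every node $v'$ on the layer considered satisfies
$$c(u,v')\,c(v',\mathbf t)\le z\left(1+\frac{c(u,v')}{w}\right).$$
Since $\sum_{v'}c(u,v')\le2^\lambda\le2wW$, summing gives $c(u,\mathbf t)\le3Wz$. The number of paths added in step 3 is therefore at least
$$\frac{c(u,\mathbf t)}{3W\,c(v,\mathbf t)}.$$
All concatenations of added paths are solutions of $B'$. The product of these bounds telescopes over at most $\lceil n/\log(wW)\rceil$ iterations. □

**Relaxed BDDs** The complementation argument of [2] transfers the bound.

**Theorem 4** *If $\mathcal P$ has an exact BDD of width at most $W$ and $2\le w<W$, then it has a relaxed BDD $B'$ of width at most $w$ with*
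$$\eta(B')\ge(3W+3)^{-\lceil n/\log((w-1)(W+1))\rceil}.$$

*Proof* The infeasible set has a BDD of width at most $W+1$. Restrict it to width $w-1$ by Theorem 3, and complement the result. □

### 5.2 Tightness of the guarantees

For given $n$, $W$ and $w$, one problem is hard for both kinds of approximation.

**Theorem 5** *There is an absolute constant $C$ with the following property. For all integers $n\ge1$, $W\ge4$ and $1\le w<W$, there is a CSP on $n$ variables with $1/3\le\alpha\le2/3$ and an exact BDD of width at most $W$, such that*
$$\log|\mathrm{Sol}(B)|\le\frac{n\log w}{\log W+\log w}+C\left(\frac{n\log\log W}{\log(W/w)}+\log W\right)$$
*for every BDD $B$ of width at most $w+1$, in any ordering, whose solutions are all feasible or all infeasible.*

The problem adds random labels along paths of the network from Theorem 2. Two ideas are borrowed from randomness extraction. Kamp and Zuckerman [10] use the input to direct a walk on a graph. Kamp, Rao, Vadhan and Zuckerman [9] fix intermediate states of a narrow program to split it into independent parts.

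*Proof* Put $a=\log w$, $b=\log W$ and $d=b-a$. Let $C_0\ge100$ be a large constant. If $d<C_0\log b$ or $n<b$, the right-hand side is at least $n$ for $C\ge C_0$, and the constraint $x_1=1$ suffices. Assume from now on that $d\ge C_0\log b$ and $n\ge b$. In particular, $b$ is large.

Set
$$m=\lfloor b-4\log b\rfloor-1,\qquad L=m^2,\qquad h=\lceil\log(2wm^{18})\rceil,$$
and choose a prime $p$ with $m^4<p\le2m^4$. Then $p2^m\le W$ and $m-h\ge d/2\ge30\log m$. Take the network given by Theorem 2, and label its arcs by independent uniform elements of $\mathbb Z_p$. For a word $z$ of length at most $L$, let $\sigma(z)$ be the sum of the labels on its path from the start.

Divide the variables into consecutive *blocks* of length $L$, the last possibly shorter. Writing $x^{(i)}$ for the word on block $i$, define
$$\Phi(x)=\sum_i\sigma(x^{(i)})\in\mathbb Z_p.$$
The CSP will be $\Phi(x)\in R$ for a set $R\subset\mathbb Z_p$ chosen below. Recording the current network node and the partial sum gives an exact BDD of width at most $p2^m\le W$.

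Consider sets of tuples $(z_1,\dots,z_\tau)$ of words, where $\tau\le L^2$ and each $z_i$ has a fixed length between $1$ and $L$. Call such a set *local* if it is the solution set of a BDD of width at most $w+1$, under some ordering of its at most $L^3$ bits.

**Claim 1** *With probability $1-o(1)$, the following holds for every local set. If $\sigma(z_1)+\dots+\sigma(z_\tau)$ omits some value of $\mathbb Z_p$ on the set, then the words in its tuples together visit at most $2^h$ network nodes.*

Counting word lengths, orderings and diagrams, the number of local sets is at most
$$(L+1)^{L^2}\,(L^3)!\,(w+2)^{2(w+1)L^3}=2^{O(wm^7)}.$$
Fix one whose words visit more than $2^h$ nodes, and hence use more than $wm^{18}$ arcs. A tuple uses at most $L^3=m^6$ arcs. We can thus list $wm^{12}$ tuples, each using an arc that no earlier tuple uses.

The sum for a tuple is a linear form in the labels. The coefficient of its new arc lies between $1$ and $L^2<p$, so it is nonzero in $\mathbb Z_p$. The listed forms are therefore linearly independent, and their values are independent and uniform. They omit some value with probability at most
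$$p(1-1/p)^{wm^{12}}\le p\exp(-wm^8/2).$$
A union bound proves the claim.

**Claim 2** *With probability $1-o(1)$, each value of $\Phi$ is taken on at most a third of $\mathbb B^n$.*

The first block has length at least $m$. Two distinct words of that length use different sets of arcs, so their sums agree with probability $1/p$. For two independent uniform words, the expected collision probability of $\sigma$ is thus at most $2^{-m}+1/p$. By Markov's inequality, the collision probability is at most $1/9$ for all but an $o(1)$ fraction of labelings. For these labelings, every value of $\sigma(x^{(1)})$ has probability at most $1/3$. Adding the independent sums of the other blocks preserves this bound, which proves the claim.

Fix labels satisfying both claims. Add values to $R$ one at a time until $\alpha\ge1/3$. Then $\alpha\le2/3$, and $R$ is a nonempty proper subset of $\mathbb Z_p$. Consequently, $\Phi$ omits some value on $\mathrm{Sol}(B)$ for any $B$ as in the theorem.

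Divide the ordering of $B$ into consecutive *segments* of $L$ variables, the last possibly shorter. Segments need not be related to blocks. Choose one node on each of the at most $n/L$ layers between segments, so as to maximize the number of paths through all chosen nodes. These paths give a set $T\subseteq\mathrm{Sol}(B)$ with
$$\log|T|\ge\log|\mathrm{Sol}(B)|-\frac nL\log(w+1).\tag{3}$$
The set $T$ is a Cartesian product with one factor per segment. Each factor has a BDD of width at most $w+1$.

Fix a block $i$, and let $Y_i$ be the projection of $T$ onto it. Call the at most $L$ segments that meet this block *active*. Fix every other segment to one element of its factor. Since $T$ is a product, the projection onto block $i$ is still $Y_i$.

The active segments meet at most $L^2$ blocks, and the remaining assignments to these blocks form a local set. To see this, concatenate the BDDs of the active factors and append a single path for the fixed variables in these blocks. All other blocks are now constant, so the sum of $\sigma$ omits a value on this local set. By Claim 1, the words of $Y_i$ visit at most $2^h$ nodes.

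Theorem 2 therefore applies to every $Y_i$, and
$$\log|T|\le\sum_i\log|Y_i|\le\frac h{m+h}\,n+O\!\left(\frac{n\log m}{m-h}+m\left\lceil\frac nL\right\rceil\right).$$
We have $h=a+O(\log b)$ and $m=b-O(\log b)$, so $h/(m+h)=a/(a+b)+O(\log b/b)$. Also $m-h\ge d/2$ and $m\lceil n/L\rceil=O(n/b+b)$, while the loss in (3) is $O(n/b)$. As $d\le b$, all error terms are $O(n\log b/d+b)$. □

To combine the bounds, consider all CSPs on $n$ variables with an exact BDD of width at most $W$. Let $Q^{\rm res}(n,W,w)$ be the minimum, over these problems, of the largest $q^{\rm res}$ attained by a restricted BDD of width at most $w$ in any ordering. Define $Q^{\rm rel}(n,W,w)$ in the same way from relaxed BDDs and $\eta$.

**Corollary 1** *For $n\ge1$, $W\ge4$ and $2\le w<W$, both $Q=Q^{\rm res}$ and $Q=Q^{\rm rel}$ satisfy*
$$-\log Q(n,W,w)=\frac{n\log W}{\log W+\log w}+O\!\left(\frac{n\log\log W}{\log(W/w)}+\log W\right).$$
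*In particular, if $W\to\infty$, $n/\log W\to\infty$ and $w=W^{\theta+o(1)}$ for a fixed $0\le\theta<1$, then*
$$Q(n,W,w)=2^{-n/(1+\theta)+o(n)}.$$

*Proof* Theorems 3 and 4 give the upper bound on $-\log Q$, with error $O(n/\log W+\log W)$. For the lower bound, take the problem of Theorem 5. It has at least $2^n/3$ feasible and at least $2^n/3$ infeasible points. The theorem applies directly to a restricted BDD. It also applies to the set excluded by a relaxed BDD, which, if nonempty, consists of infeasible points and has a BDD of width at most $w+1$. □

## 6 Conclusions

Reducing the width from $W$ to $w$ costs, in the worst case, $\log W/\log(wW)+o(1)$ bits per variable in the number of solutions retained or excluded. This holds when $n/\log W$ and $\log(W/w)/\log\log W$ tend to infinity. Given the exact diagram, a greedy algorithm attains this rate without changing the ordering. For exact diagrams, reordering gives no worst-case saving at all for almost every $n$.

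Two ranges remain open. When $W/w$ is bounded by a fixed power of $\log W$, Corollary 1 does not determine the exponent, and for $w$ very close to $W$ the bound (2) is stronger than Theorem 3. Theorem 1 leaves undetermined the exact worst case for $n$ within $O(\log^2n)$ of a power of two. Explicit versions of both hard families would also be of interest.
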